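# Optimal control of Wasserstein distances by MMD: a threshold at order two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a maximum mean discrepancy (MMD) can bound the Wasserstein distance to a given distribution when the kernel is chosen freely. Accuracy is measured against the Wasserstein error of an independent sample of size $n$. For orders $\alpha\in[1,2]$, every distribution with a finite moment of order $\alpha$, on any Polish space, admits a kernel bound that loses a factor of order at most $\sqrt{\log n}$. For $\alpha>2$ this fails, and the worst possible loss is $n^{1/4-1/(2\alpha)}$ up to logarithmic factors. This exponent does not depend on the dimension and is attained by the uniform distribution on a square. We also show that the best kernel bound equals, up to constants, the largest Wasserstein error of an unbiased sampling scheme whose variances do not exceed those of independent sampling. As a consequence, rates for independent samples carry over to pairwise independent samples and to Markov chains.

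**Keywords:** Maximum Mean Discrepancy, Wasserstein distance, empirical measure, optimal matching, pairwise independence.

## 1 Introduction

**Background.** Wasserstein distances measure how far mass must travel to turn one distribution into another. An MMD is the Hilbert norm of a linear image of their difference, which makes it much easier to compute and to analyse (Gretton et al., 2012). It is therefore useful to know when a small MMD guarantees a small Wasserstein distance, and how much accuracy such a guarantee gives away.

Modeste and Dombry (2024) answered the topological form of this question on $\mathbb R^d$: for every $\alpha\ge1$, some unbounded kernel metrizes the Wasserstein space of order $\alpha$. Their quantitative bounds, for energy kernels and $\alpha=1$, lose a power of the sample size when applied to an empirical measure. We ask whether a better kernel can avoid such a loss. The answer depends on the order, and it changes at $\alpha=2$.

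**Related works.** Hölder inequalities $W_\alpha\le C d_k^\theta$ are proved for particular kernels by Vayer and Gribonval (2023), Modeste and Dombry (2024) and Letrouit and Mérigot (2026). Vayer and Gribonval also observe that the slow convergence of empirical measures (Dudley, 1969) forces $\theta\le2/d$ on a ball of $\mathbb R^d$, for every bounded kernel. Schölpple and Steinwart (2024) study the related question of which function spaces fit inside a reproducing kernel Hilbert space.

Many estimates of empirical Wasserstein distances use only variances of linear statistics. This is true of the partition method (Boissard and Le Gouic, 2014; Fournier and Guillin, 2015; Weed and Bach, 2019), which is very general but gives no rate faster than $n^{-1/(2\alpha)}$. It is also true of the Fourier method for $W_1$ on a cube, which Bobkov and Ledoux (2021) apply to pairwise independent points. Faster rates for $\alpha>1$ come from negative Sobolev norms (Peyre, 2018; Ledoux, 2017; Ambrosio et al., 2019). These require regularity of the space and of the distribution, and they are Hilbertian only for $\alpha=2$. We make no regularity assumption and optimize over all continuous kernels.

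**Main contributions.**

- For every distribution and every $\alpha\ge1$, the best kernel bound is characterized up to constants as a worst-case sampling error (Theorem 3).
- It exceeds the error of independent sampling by at most $C\,n^{\gamma(\alpha)}\sqrt{\log(2n)}$, where
$$\gamma(\alpha)=\max\Big(0,\ \frac14-\frac1{2\alpha}\Big)$$
and $C$ depends only on $\alpha$ (Theorem 4). This is the main result.
- For the uniform distribution on $[0,1]^d$ and $\alpha>d\ge2$, the best kernel bound has exact order $n^{-1/(2d)-1/(2\alpha)}$ (Theorem 6). It follows that $\gamma(\alpha)$ is optimal for every $\alpha$ (Corollary 7).

**Structure of the paper.** Section 2 defines and characterizes the best kernel bound. Section 3 compares it with the error of independent sampling. Section 4 treats dependent samples and Section 5 concludes. The proofs are in Section 6.

**Notation.** Throughout, $(\mathcal X,\rho)$ is a complete separable metric space, $\alpha\ge1$, and $\mathcal P^\alpha$ is the set of Borel probability measures with a finite moment of order $\alpha$. We write $\mu(f)=\int f\,\mathrm d\mu$. The empirical measure of $n$ independent points with law $\mu$ is $\mu_n$. Balls $B(x,R)$ are closed, and $a\wedge b=\min(a,b)$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$, except in statements about $[0,1]^d$, where they may also depend on $d$. We write $a\asymp b$ if $cb\le a\le Cb$.

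## 2 Domination of Wasserstein distances by MMD

### 2.1 Preliminary: MMD and Wasserstein distances

A continuous positive definite kernel can be written as $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a continuous map into a separable Hilbert space. We only consider kernels for which $\|\Phi\|$ is integrable under every element of $\mathcal P^\alpha$. The MMD is then
$$d_k(\nu,\mu)=\|\nu(\Phi)-\mu(\Phi)\|,\qquad \mu,\nu\in\mathcal P^\alpha .$$

The Wasserstein distance $W_\alpha(\nu,\mu)$ is the minimum of $(\mathbb E\rho(X,Y)^\alpha)^{1/\alpha}$ over all couplings $X\sim\nu$, $Y\sim\mu$. We also use it on finite sets where distinct points may be at distance zero. On such a set, Kantorovich duality (Villani, 2003) reads
$$W_\alpha(\nu,\mu)^\alpha=\max_f\{\nu(f)-\mu(g)\},\qquad g(y)=\max_x\{f(x)-\rho(x,y)^\alpha\}.\tag{1}$$

### 2.2 The best kernel bound

**Definition 1.** *A pair $(\varepsilon,k)$ dominates $W_\alpha$ at $\mu\in\mathcal P^\alpha$ if*
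$$W_\alpha(\nu,\mu)\le\varepsilon+d_k(\nu,\mu)\quad\text{for all }\nu\in\mathcal P^\alpha.\tag{2}$$
*The best kernel bound and the sampling error at size $n$ are*
$$M_n(\mu)=\inf\{\varepsilon+\mathbb E\,d_k(\mu_n,\mu)\},\qquad e_n(\mu)=\mathbb E\,W_\alpha(\mu_n,\mu),$$
*where the infimum is over all dominating pairs.*

Taking $\nu=\mu_n$ in (2) shows that $e_n(\mu)\le M_n(\mu)$. The ratio $M_n(\mu)/e_n(\mu)$ is the loss incurred by passing through an MMD. The additive term in (2) lets the definition cover nonlinear inequalities as well.

**Example 1.** Suppose that $W_\alpha(\cdot,\mu)\le K d_k(\cdot,\mu)^\theta$, with $0<\theta\le1$ and $\int k(x,x)\,\mu(\mathrm dx)<\infty$. The inequality $x^\theta\le t^\theta+t^{\theta-1}x$ with $t=n^{-1/2}$ gives $M_n(\mu)=O(n^{-\theta/2})$. On a ball of $\mathbb R^d$ with $\alpha=1$, Modeste and Dombry (2024, Proposition 16) obtain $\theta=1/(d+1+\beta)$ for the energy kernel of order $\beta\in(0,1)$. The resulting bound should be compared with $e_n(\mu)=O(n^{-1/d})$, valid for $d\ge3$.

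### 2.3 Characterization by second order samples

**Definition 2.** *A random probability measure $\nu$ is a second order $n$-sample of $\mu$ if, for all bounded measurable $f$,*
$$\mathbb E\,\nu(f)=\mu(f),\qquad \operatorname{Var}\nu(f)\le\frac1n\operatorname{Var}_\mu(f).$$
*We denote by $V_n(\mu)$ the supremum of $\mathbb E\,W_\alpha(\nu,\mu)$ over all such $\nu$.*

The first condition ensures that $\nu\in\mathcal P^\alpha$ almost surely. The quantity $V_n(\mu)$ is nonincreasing in $n$. The empirical measure of $n$ pairwise independent points with law $\mu$ is a second order $n$-sample.

**Theorem 3.** *For all $\alpha\ge1$, $\mu\in\mathcal P^\alpha$ and $n\ge1$, we have $M_n(\mu)\asymp V_n(\mu)$.*

Thus an MMD can replace $W_\alpha$ without loss exactly when the sampling error can be explained by means and variances alone.

## 3 The threshold at order two

### 3.1 A kernel for every distribution

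**Theorem 4.** *For all $\alpha\ge1$, $\mu\in\mathcal P^\alpha$ and $n\ge1$,*
$$e_n(\mu)\ \le\ M_n(\mu)\ \le\ C\,n^{\gamma(\alpha)}\sqrt{\log(2n)}\ e_n(\mu).$$
*If $\mu$ is not a Dirac mass, the upper bound is achieved by a kernel of rank at most $2n$.*

For $\alpha\le2$, this is a converse to the observation of Vayer and Gribonval. Up to a logarithm, the convergence rate of empirical measures is the only obstruction to (2).

The kernel is built as follows. We fix a suitable sample of $2n$ points, split it at random into two halves, and match the halves optimally. The frequencies with which pairs are matched define a network. The linear part of the matching, viewed as a function of the split, routes any signed measure of mass zero through this network. The main term of the MMD is a weighted Euclidean norm of the resulting flow.

For $\alpha>2$, this norm does not control the cost of heavily loaded edges. We bypass them using mass from a nearby ball of measure about $n^{-1/2}$, and this step produces the exponent $\gamma(\alpha)$.

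**Remark 5.** On $\mathbb R^d$, the kernel can also be chosen to metrize $\mathcal P^\alpha$, if the rank condition is dropped. Our features are continuous and grow at most like $\|x\|^\alpha$, so Wasserstein convergence implies convergence in our MMD. It then suffices to add a small multiple of the metrizing kernel in Modeste and Dombry (2024, Example 6).

### 3.2 The uniform distribution on a cube

Above order two there is a second obstruction, because a pairwise independent sample can leave a large hole.

**Example 2.** Let $U$ be uniform on $[0,1]^d$. For an integer $l\ge2$, divide the cube into $m=l^d$ equal cubic cells, and let $n=m^2$. Allot $m$ points to each cell. With probability $q=(m-1)/(2m)$, choose an ordered pair of distinct cells uniformly and move the whole allotment of the first to the second. Place the points independently and uniformly in their cells, and label them in uniformly random order.

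Two given points share a cell with probability
$$\frac{m^3+2qm^2-m^2}{m^2(m^2-1)}=\frac1m .$$
By symmetry, their cells are independent and uniform. So the $n$ points are pairwise independent with law $U$. Yet with probability $q\ge1/4$ they avoid a cube of side $n^{-1/(2d)}$.

**Theorem 6.** *Let $d\ge2$ and let $U$ be uniform on $[0,1]^d\subset\mathbb R^d$. Then*
$$M_n(U)\asymp V_n(U)\asymp\begin{cases}n^{-1/d}&\text{if }2\le\alpha<d,\\[2pt] n^{-1/(2d)-1/(2\alpha)}&\text{if }\alpha>d.\end{cases}$$

By Example 1, when $\alpha>d$, an inequality $W_\alpha(\cdot,U)\le Kd_k(\cdot,U)^\theta$ with a bounded kernel requires $\theta\le1/d+1/\alpha$. This is strictly below the barrier $2/d$ given by independent samples.

### 3.3 The sharp loss exponent

**Corollary 7.** *Let $L_n$ be the supremum of $M_n(\mu)/e_n(\mu)$ over all spaces $\mathcal X$ and all $\mu\in\mathcal P^\alpha$ that are not Dirac masses. Then*
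$$c\,\frac{n^{\gamma(\alpha)}}{\sqrt{\log(2n)}}\ \le\ L_n\ \le\ C\,n^{\gamma(\alpha)}\sqrt{\log(2n)} .$$
*The same bounds hold if the supremum is restricted to $\mathcal X=\mathbb R^d$, for any $d\ge2$.*

In particular, $L_n=n^{o(1)}$ if and only if $\alpha\le2$.

## 4 Application to dependent samples

Theorems 3 and 4 transfer any estimate for independent samples to dependent ones, whatever method was used to prove it.

**Corollary 8.** *Let $X_1,\dots,X_T$ have common law $\mu\in\mathcal P^\alpha$ and empirical measure $\nu$. Assume one of the following:*

*i) the points are pairwise independent, and $n=T$;*

*ii) they form a stationary Markov chain whose transition operator has norm at most $1-\lambda$ on the centered functions of $L^2(\mu)$, and $n=\lfloor\lambda T/2\rfloor\ge1$.*

*Then*
$$\mathbb E\,W_\alpha(\nu,\mu)\le C\,n^{\gamma(\alpha)}\sqrt{\log(2n)}\ \mathbb E\,W_\alpha(\mu_n,\mu).$$

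For $W_2$, pairwise independence is therefore almost as good as full independence, for every distribution. For $\alpha>2$, Example 2 with $d=2$ shows that the power of $n$ in case i) cannot be lowered.

## 5 Conclusion

**Summary.** The Wasserstein spaces of all orders $\alpha\ge1$ on $\mathbb R^d$ can be metrized by an MMD, but only the orders up to two can always be controlled without polynomial loss. Beyond two, the worst loss has exponent $1/4-1/(2\alpha)$, in the plane as in arbitrary metric spaces. The two bounds in Corollary 7 differ by a factor of order $\log n$, and we make no claim about the optimal logarithm.

**Potential applications.** Inequality (2) holds for all $\nu$. It thus turns an MMD guarantee, for instance for a compressed sample or a fitted generative model, into a Wasserstein guarantee. Our kernel depends on $\mu$ and $n$, and we have not studied the cost of computing it.

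## 6 Proofs

### 6.1 Proofs related to Section 2

The first lemma regularizes a Kantorovich potential. Averaging the Hopf–Lax semigroup in time follows Ledoux (2017), who works in the smooth setting. Property (5) is what we need for $\alpha>2$. It plays a role similar to the $L^\infty$ estimate of Bouchitté et al. (2007).

**Lemma 9.** *Let $\nu,m$ be probability measures on a finite pseudometric space, and put $A=\alpha8^\alpha$. There are functions $F$ and $G\ge0$ and a number $\tau\ge m(G)$ such that*
$$W_\alpha(\nu,m)^\alpha+\tau\le(\nu-m)(F),\tag{3}$$
$$F(x)-F(y)\le A\big(s^{1-\alpha}\rho(x,y)^\alpha+s\,G(y)\big)\quad\text{for all }x,y\text{ and }0<s\le1,\tag{4}$$
$$G(y)\le A\Big(R^\alpha+\frac{\tau}{m(B(y,R))}\Big)\quad\text{whenever }m(B(y,R))>0.\tag{5}$$

**Proof.** Take $f$ optimal in (1) for the pair $(\nu,m)$. For $0<t\le1$, set
$$g_t(y)=\max_x\{f(x)-t^{1-\alpha}\rho(x,y)^\alpha\}.$$
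Then $g_t\ge f$, and $g_t$ is continuous and nondecreasing in $t$. For $t<t'$ and $a,a'\ge0$, convexity gives
$$t'^{\,1-\alpha}(a+a')^\alpha\le t^{1-\alpha}a^\alpha+(t'-t)^{1-\alpha}a'^{\,\alpha}.$$
With the triangle inequality, this yields $g_t(x)\le g_{t'}(y)+(t'-t)^{1-\alpha}\rho(x,y)^\alpha$.

For $0<b\le1$, let $F_b=\int_0^1g_{bt}\,\alpha t^{\alpha-1}\mathrm dt$. Integrating the last inequality gives
$$F_b(x)\le F_{b'}(y)+\alpha(b'-b)^{1-\alpha}\rho(x,y)^\alpha,\qquad b<b'.\tag{6}$$
By Fubini's theorem,
$$H_b:=g_1-F_b=\int_{(0,1]}\big(1\wedge b^{-\alpha}v^\alpha\big)\,\mathrm dg_v ,$$
where the integral is a Stieltjes integral in $v$. The right side is a concave nondecreasing function of $b^{-\alpha}\in[0,\infty)$ that vanishes at $0$.

Set $F=F_{1/4}$, $G=F_{1/2}-F_{1/4}$ and $\tau=m(H_{1/4})$. Then $0\le G\le H_{1/4}$. Inequality (3) follows from $f\le F$ and $g_1=F+H_{1/4}$.

By concavity,
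$$F_{(1+s)/4}-F\le\frac{1-(1+s)^{-\alpha}}{1-2^{-\alpha}}\,G\le2\alpha sG .$$
Together with (6) for $b=1/4$ and $b'=(1+s)/4$, this proves (4).

Concavity also gives $H_{1/8}\le2^\alpha H_{1/4}$. Applying (6) twice, we get for every $z$
$$G(y)\le F_1(z)-F_{1/8}(z)+2\alpha8^{\alpha-1}\rho(y,z)^\alpha\le A\big(H_{1/4}(z)+\rho(y,z)^\alpha\big).$$
Averaging over $z\in B(y,R)$ with respect to $m$ proves (5). ∎

**Lemma 10.** *In the setting of Lemma 9, for $0<t\le1$,*
$$W_\alpha(\nu,m)\le\frac At\,W_\alpha\big(m+t(\nu-m),m\big).$$

**Proof.** Let $w$ be the distance on the right. Integrate (4), with $s=t/A$, against an optimal coupling of $m+t(\nu-m)$ and $m$. This gives $(\nu-m)(F)\le(A/t)^\alpha w^\alpha+\tau$. Now use (3). ∎

The next lemma reduces both main theorems to finite spaces. Let $(z_i)_{i\in I}$ be a finite family in $\mathcal X$, possibly with repetitions, and equip $I$ with the induced pseudometric. We identify a measure on $I$ with its image in $\mathcal X$ when comparing it with $\mu$. Let $Z=\{\sigma\in\mathbb R^I:\sum_i\sigma_i=0\}$.

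**Lemma 11.** *Let $m$ be a probability measure on $I$ and let $\eta>W_\alpha(\mu,m)$. There is a Markov kernel $\kappa(x,i)$, continuous in $x$, such that*
$$\mu\kappa=m,\qquad\mu(\delta)\le\eta^\alpha,\qquad\text{where }\ \delta(x)=\sum_i\kappa(x,i)\rho(x,z_i)^\alpha.$$
*The measure $\mu_n\kappa$ is a second order $n$-sample of $m$. Suppose moreover that $\|\cdot\|$ is a Euclidean seminorm on $Z$ with $W_\alpha(\nu,m)\le\varepsilon+\|\nu-m\|$ for all probability measures $\nu$ on $I$. Then a kernel of rank at most $|I|$ achieves*
$$M_n(\mu)\le\varepsilon+6\eta+2\,\mathbb E\|\mu_n\kappa-m\|.$$

**Proof.** Fix $o\in\mathcal X$ and $\zeta>0$. Choose a compact set $K$ with $\int_{K^c}\rho(x,o)^\alpha\mu(\mathrm dx)\le\zeta^\alpha$, and cover it by finitely many open balls of radius $\zeta$. Take a continuous partition of unity subordinate to these balls and $K^c$. Sending each ball to its center and $K^c$ to $o$ defines a continuous Markov kernel $\kappa_0$, whose transport cost under $\mu$ is at most $2\zeta^\alpha$.

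Let $\kappa$ be $\kappa_0$ followed by an optimal transition from $\mu\kappa_0$ to $m$. By Minkowski's inequality, $\mu(\delta)^{1/\alpha}\le4\zeta+W_\alpha(\mu,m)$, which is at most $\eta$ for small $\zeta$. The second order property follows from $\mu\kappa=m$ and $\operatorname{Var}_\mu(\kappa f)\le\operatorname{Var}_m(f)$.

For $\nu\in\mathcal P^\alpha$,
$$W_\alpha(\nu,\nu\kappa)\le\nu(\delta)^{1/\alpha}\le\eta+\eta^{1-\alpha}\nu(\delta)\le2\eta+\eta^{1-\alpha}|(\nu-\mu)(\delta)|.$$
Let $k$ have the feature map $\Phi(x)=\sqrt2\,\big(\eta^{1-\alpha}\delta(x),\ \kappa(x,\cdot)-m\big)$, with values in $\mathbb R\oplus(Z,\|\cdot\|)$. By the triangle inequality, $(\varepsilon+3\eta,k)$ dominates $W_\alpha$ at $\mu$. It remains to note that $\mathbb E|(\mu_n-\mu)(\delta)|\le2\eta^\alpha$. ∎

**Proof of Theorem 3 (first inequality: $V_n\le CM_n$).** Let $(\varepsilon,k)$ be a dominating pair. Put $\varphi=\Phi-\mu(\Phi)$ and fix $a>\mathbb E\,d_k(\mu_n,\mu)$. Let $X_1,\dots,X_n$ be independent with law $\mu$. Symmetrization and Khintchine's inequality in Hilbert space give
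$$\mathbb E\Big(\sum_i\|\varphi(X_i)\|^2\Big)^{1/2}\le4\,\mathbb E\Big\|\sum_i\varphi(X_i)\Big\|\le4na.$$
Set $t=16na$. With probability at least $3/4$, we have $\sum_i\|\varphi(X_i)\|^2<t^2$. Write $\varphi'=\varphi\mathbf 1_{\{\|\varphi\|\le t\}}$ and $\varphi''=\varphi-\varphi'$.

Since $\mathrm e^{-y}\le1-y/2$ on $[0,1]$,
$$\frac3{4\mathrm e}\le\mathbb E\exp\Big(-t^{-2}\sum_i\|\varphi'(X_i)\|^2\Big)\le\exp\Big(-\frac{n\,\mu(\|\varphi'\|^2)}{2t^2}\Big).$$
Hence $\mu(\|\varphi'\|^2)\le Cna^2$. Next, consider the disjoint events on which $i$ is the only index with $\|\varphi(X_i)\|>t$. They give
$$\tfrac34\,n\,\mu(\|\varphi''\|)\le\mathbb E\max_i\|\varphi(X_i)\|\le4na .$$

Let $\nu$ be a second order $n$-sample. Applying the variance condition to each coordinate of $\varphi'$ and the mean condition to $\|\varphi''\|$, we obtain
$$\mathbb E\,d_k(\nu,\mu)\le\big(\mu(\|\varphi'\|^2)/n\big)^{1/2}+2\mu(\|\varphi''\|)\le Ca.$$
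By (2), $V_n(\mu)\le\varepsilon+Ca$. ∎

**Proof of Theorem 3 (second inequality: $M_n\le CV_n$).** We use a separation argument in the spirit of Pietsch's domination theorem (see Pisier, 1986). Fix $\eta>0$. Choose a probability measure $m$ with finite support $I$ and $W_\alpha(\mu,m)<\eta$, and take $\kappa$ from Lemma 11.

If $\nu$ is a second order $n$-sample of $m$, then
$$\tilde\nu(\mathrm dx)=\sum_i\frac{\nu_i}{m_i}\,\kappa(x,i)\,\mu(\mathrm dx)$$
is one of $\mu$, because conditional expectation reduces variance. Moreover $\mathbb E\,W_\alpha(\tilde\nu,\nu)^\alpha\le\mu(\delta)\le\eta^\alpha$. Thus $V_n(m)\le v:=V_n(\mu)+2\eta$.

For $b\in Z$ and a symmetric operator $B$ on $Z$, define
$$\Psi(b,B)=\sup\big\{\mathbb E\,W_\alpha(m+\sigma,m):\ \mathbb E\sigma=b,\ \mathbb E\,\sigma\sigma^T\preceq B\big\},$$
where $m+\sigma$ ranges over random probability measures on $I$. Mixing the laws of $\sigma$ shows that $\Psi$ is concave. It is also bounded above and nondecreasing in $B$.

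The operator $\Gamma=(\operatorname{diag}(m)-mm^T)/n$ is positive definite on $Z$, and $\Psi(0,\Gamma)=V_n(m)$. The deterministic choice $\sigma=b$ shows that $\Psi$ is finite near $(0,\Gamma)$. It therefore has a supergradient $(f,S)$ at this point, and $S\succeq0$ by monotonicity. Write $|\sigma|_S^2=\langle S\sigma,\sigma\rangle$. For every probability measure $m+\sigma$,
$$W_\alpha(m+\sigma,m)\le\Psi(\sigma,\sigma\sigma^T)\le v+\langle f,\sigma\rangle+|\sigma|_S^2-\operatorname{Tr}(S\Gamma).\tag{7}$$

Taking $\sigma=0$ gives $\operatorname{Tr}(S\Gamma)\le v$. So $\sigma_n=\mu_n\kappa-m$ satisfies $\mathbb E|\sigma_n|_S^2\le v$. By (7), the centered variable $\langle f,\sigma_n\rangle$ is at least $-v-|\sigma_n|_S^2$. Hence $\mathbb E|\langle f,\sigma_n\rangle|\le4v$.

Now apply (7) to $t\sigma$ with $t=\sqrt v/(\sqrt v+|\sigma|_S)$. Lemma 10 gives
$$W_\alpha(m+\sigma,m)\le A\big(v+2\sqrt v\,|\sigma|_S+|\langle f,\sigma\rangle|\big)\le Av+\|\sigma\|,$$
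where $\|\sigma\|^2=2A^2\big(4v|\sigma|_S^2+\langle f,\sigma\rangle^2\big)$. Since $\mathbb E\|\sigma_n\|\le Cv$, Lemma 11 yields $M_n(\mu)\le Cv+6\eta$. Let $\eta\to0$. ∎

### 6.2 Proofs related to Section 3

#### 6.2.1 Proof of Theorem 4

If $e_n(\mu)=0$, then $\mu$ is a Dirac mass, and Lemma 11 with $|I|=1$ gives $M_n(\mu)=0$. Assume from now on that $e_n(\mu)>0$. Put
$$N=2n,\qquad I=\{1,\dots,N\},\qquad r=96\,e_n(\mu),$$
and let $m$ be uniform on $I$. The standard Euclidean norm on $\mathbb R^I$ is $|\cdot|$.

Once points $z_i$ are chosen, an edge $e=\{i,j\}$ has length $\rho_e=\rho(z_i,z_j)$. A flow is an antisymmetric array $J=(J_{ij})$, and its divergence at $i$ is $\sum_jJ_{ij}$. We write $|J_e|=|J_{ij}|$ and $|\nabla_e\phi|=|\phi_i-\phi_j|$.

The next proof extracts the linear part of a function of random signs, as the Rademacher projection does in Banach space theory (Pisier, 1986). Estimate (12) is a form of the level-one inequality of Talagrand (1996).

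**Lemma 12.** *There are points $(z_i)_{i\in I}$ with $W_\alpha(\mu,m)<r$, a set $E$ of edges, and weights $\pi_e>0$ for $e\in E$, such that*
$$\sum_{e\ni i}\pi_e\le\frac1N\quad\text{for all }i,\qquad\sum_e\pi_e\rho_e^\alpha\le r^\alpha,\tag{8}$$
$$\operatorname{Var}_m(\phi)^{1/2}\le C\sqrt N\sum_e\pi_e|\nabla_e\phi|\quad\text{for all }\phi\in\mathbb R^I.\tag{9}$$
*There is also a linear map assigning to each $\sigma\in Z$ a flow $J(\sigma)$ on $E$ with divergence $\sigma$, such that every second order $n$-sample $\nu$ of $m$ satisfies*
$$\mathbb E|J_e(\nu-m)|^2\le C\pi_e^2\log N\quad\text{for all }e\in E.\tag{10}$$

**Proof.** *Choice of the points.* Let $\xi$ be uniform on $\{-1,1\}^I\cap Z$. Let $m^+$ and $m^-$ be the empirical measures of the points with $\xi_i=1$ and $\xi_i=-1$ respectively. Put $Y=W_\alpha(m^+,\mu)+W_\alpha(m^-,\mu)$.

If the points are drawn independently from $\mu$, then $Y$ has mean $2e_n(\mu)$. So we can fix points for which $\mathbb E_\xi Y\le2e_n(\mu)$. Convexity of $W_\alpha^\alpha$ gives $W_\alpha(m,\mu)\le Y$ for every $\xi$, and hence $W_\alpha(m,\mu)<r$. The event $\mathcal G=\{Y\le r\}$ has probability at least $47/48$.

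*The network.* On $\mathcal G$, let $\mathcal M(\xi)$ be an optimal matching between the two halves. Then $\sum_{e\in\mathcal M(\xi)}\rho_e^\alpha\le nr^\alpha$. Outside $\mathcal G$, let $\mathcal M(\xi)$ be empty. Let $E$ consist of the edges that occur in some $\mathcal M(\xi)$, and set
$$\pi_e=\frac{\mathbb P(e\in\mathcal M(\xi))+N^{-2}}{2N}.$$
Each vertex lies in at most one edge of a matching, and $\rho_e^\alpha\le nr^\alpha$ for all $e\in E$. These facts and the bound on the matching cost give (8).

*Moments of the signs.* Let $v\in Z$ be a unit vector. Direct computation gives $\mathbb E\langle\xi,v\rangle^2=N/(N-1)$. We can generate $\xi$ by pairing the indices uniformly at random and giving opposite signs within each pair, independently across pairs. Given the pairing, $\langle\xi,v\rangle$ is a Rademacher sum with variance at most $2$. Therefore
$$\mathbb E\langle\xi,v\rangle^4\le12,\qquad\mathbb P(|\langle\xi,v\rangle|>x)\le2\mathrm e^{-x^2/4}.$$
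By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\langle\xi,v\rangle^2\mathbf 1_{\mathcal G}\big]\ge1-\sqrt{12/48}=\tfrac12.\tag{11}$$
Splitting at $x=5\sqrt{\log N}$ shows that, for every event $\mathcal B$,
$$\mathbb E\big[|\langle\xi,v\rangle|\mathbf 1_{\mathcal B}\big]\le C\sqrt{\log N}\,\big(\mathbb P(\mathcal B)+N^{-2}\big).\tag{12}$$

*Proof of (9).* Hölder's inequality, (11) and the fourth moment bound give $\mathbb E[|\langle\xi,v\rangle|\mathbf 1_{\mathcal G}]\ge c$. On $\mathcal G$ we have $|\langle\xi,\phi\rangle|\le\sum_{e\in\mathcal M(\xi)}|\nabla_e\phi|$. Taking expectations yields
$$c\,|\phi-m(\phi)|\le2N\sum_e\pi_e|\nabla_e\phi|.$$
This is (9), since $|\phi-m(\phi)|^2=N\operatorname{Var}_m(\phi)$.

*Proof of (10).* Let $J^\xi$ send one unit along each edge of $\mathcal M(\xi)$, from its positive to its negative end. Its divergence is $\xi\mathbf 1_{\mathcal G}$. By (11), the operator $\Sigma=\mathbb E[\xi\xi^T\mathbf 1_{\mathcal G}]$ on $Z$ has an inverse of norm at most $2$. Define
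$$J(\sigma)=\mathbb E\big[\langle\xi,\Sigma^{-1}\sigma\rangle J^\xi\big].$$
Its divergence is $\Sigma\Sigma^{-1}\sigma=\sigma$. By (12) with $\mathcal B=\{e\in\mathcal M(\xi)\}$, we have $|J_e(\sigma)|=|\langle R_e,\sigma\rangle|$ for a vector $R_e\in Z$ with $|R_e|\le CN\pi_e\sqrt{\log N}$. For a second order $n$-sample $\nu$,
$$\mathbb E\langle R_e,\nu-m\rangle^2\le\frac{\operatorname{Var}_m(R_e)}n=\frac{|R_e|^2}{nN}\le C\pi_e^2\log N.\qquad∎$$

Inequality (9) forces balls to grow at least quadratically. Let $\Lambda=\sqrt2\,n^{1/4}$, and let $\ell(i)$ be the smallest radius such that $m(B(i,\ell(i)))\ge\Lambda^{-2}$.

**Lemma 13.** *If $\alpha>1$, then $m(\ell^\alpha)\le C(\Lambda r)^\alpha$.*

**Proof.** Put $D(i)=N\sum_{e\ni i}\pi_e\rho_e$. By (8) and Jensen's inequality, $m(D^\alpha)\le2r^\alpha$. We use the modified maximal function of Nazarov et al. (1998),
$$D^*(i)=\sup_{R>0}\frac1{m(B(i,3R))}\int_{B(i,R)}D\,\mathrm dm.$$
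This operator is bounded on $L^\infty$ and, by the finite Vitali covering lemma, of weak type $(1,1)$, both with constant $1$. Marcinkiewicz interpolation gives $m((D^*)^\alpha)\le Cr^\alpha$.

Fix $i$ with $\ell(i)>0$ and write $v(R)=m(B(i,R))$. If $0<2R<\ell(i)$, then $v(2R)<\Lambda^{-2}\le1/2$. The function $\phi=(2R-\rho(i,\cdot))_+$ is $1$-Lipschitz, is at least $R$ on $B(i,R)$, and vanishes outside $B(i,2R)$. Hence
$$\operatorname{Var}_m(\phi)\ge\tfrac12R^2v(R),\qquad\sum_e\pi_e|\nabla_e\phi|\le\int_{B(i,2R)}D\,\mathrm dm\le D^*(i)\,v(6R).$$
By (9), $R\sqrt{v(R)}\le K\,v(6R)$ with $K=C\sqrt N D^*(i)$. In particular $K>0$.

In terms of $q(R)=K^2v(R)/R^2$, this says that $q(6R)\ge\sqrt{q(R)}/36$. So the inequality $q\ge36^{-2}$ passes from $R$ to $6R$. It holds for small $R$, because $v\ge1/N$, and therefore for all $R<\ell(i)$. For such $R$,
$$R\le36K\sqrt{v(R)}\le36K/\Lambda .$$
Since $\sqrt N\le\Lambda^2$, we conclude that $\ell(i)\le C\Lambda D^*(i)$. ∎

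**Proof of Theorem 4.** *The norm.* For $e=\{i,j\}\in E$, put
$$w_e=1+\frac{\rho_e^\alpha}{r^\alpha}+\mathbf 1_{\{\alpha>2\}}\frac{\ell(i)^\alpha+\ell(j)^\alpha}{(\Lambda r)^\alpha}.$$
By (8) and Lemma 13, $\sum_e\pi_ew_e\le C$. For $\sigma\in Z$, define the loads $a_e=|J_e(\sigma)|/\pi_e$ and the Euclidean norm
$$\|\sigma\|^2=\sum_e\pi_ew_ea_e^2 .$$
Take $\kappa$ from Lemma 11 with $\eta=r$. By (10), $\mathbb E\|\mu_n\kappa-m\|^2\le C\log N$. In view of Lemma 11, it suffices to prove that every probability measure $\nu=m+\sigma$ on $I$ satisfies
$$W_\alpha(\nu,m)\le C\,n^{\gamma(\alpha)}\,r\,h,\qquad\text{where }h=1+\|\sigma\|.\tag{13}$$

*A common estimate.* Take $F,G,\tau$ from Lemma 9. Orient each edge in the direction of $J(\sigma)$, and let $y_e$ be its head. Since $J(\sigma)$ has divergence $\sigma$, summation by parts together with (3) and (4) gives, for any choice of $s_e\in(0,1]$,
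$$W_\alpha(\nu,m)^\alpha+\tau\le S_1+S_2,\tag{14}$$
where
$$S_1=A\sum_e\pi_ea_es_e^{1-\alpha}\rho_e^\alpha,\qquad S_2=A\sum_e\pi_ea_es_eG(y_e).$$
By (8), $m(G)\le\tau$ and Minkowski's inequality,
$$\sum_e\pi_eG(y_e)\le\tau,\qquad\sum_e\pi_e\rho_e^\alpha(1+a_e)^2\le r^\alpha h^2.\tag{15}$$

*The case $\alpha\le2$.* Choose $s_e=1/(A(1+a_e))$. Then $S_2\le\tau$. By Hölder's inequality, (8) and (15),
$$S_1\le A^\alpha\sum_e\pi_e\rho_e^\alpha(1+a_e)^\alpha\le(Arh)^\alpha .$$
So (14) gives (13).

*The case $\alpha>2$.* Choose
$$s_e=\frac1{2A^2\big(1+(a_e\wedge\Lambda h)\big)}.$$
By (15),
$$S_1\le C(\Lambda h)^{\alpha-2}\sum_e\pi_e\rho_e^\alpha(1+a_e)^2\le C\Lambda^{\alpha-2}r^\alpha h^\alpha.$$
The edges with $a_e\le\Lambda h$ contribute at most $\tau/2$ to $S_2$, again by (15). On the other edges, the choice of $s_e$ and (5) give
$$a_es_e\le\frac{a_e^2}{2A^2(\Lambda h)^2},\qquad G(y_e)\le A\big(\ell(y_e)^\alpha+\Lambda^2\tau\big)\le Aw_e\big((\Lambda r)^\alpha+\Lambda^2\tau\big).$$
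Their contribution to $S_2$ is therefore at most
$$\frac{\|\sigma\|^2}{2(\Lambda h)^2}\big((\Lambda r)^\alpha+\Lambda^2\tau\big)\le\frac12\Lambda^{\alpha-2}r^\alpha+\frac\tau2 .$$
The terms in $\tau$ cancel in (14), leaving $W_\alpha(\nu,m)\le C\Lambda^{1-2/\alpha}rh$. As $\Lambda^{1-2/\alpha}\le\sqrt2\,n^{\gamma(\alpha)}$, this proves (13). ∎

#### 6.2.2 Proofs of Subsections 3.2 and 3.3

**Proof of Theorem 6.** By Theorem 3, it is enough to estimate $V_n(U)$.

*Lower bounds.* Balls of radius $cn^{-1/d}$ around $n$ points cover at most half of the cube. Hence $V_n(U)\ge e_n(U)\ge cn^{-1/d}$.

Next take $l=\lfloor n^{1/(2d)}\rfloor+1$ in Example 2. Its empirical measure $\nu$ is a second order $n$-sample, because $l^{2d}\ge n$. When a cell $Q$ is empty,
$$W_\alpha(\nu,U)^\alpha\ge\int_Q\operatorname{dist}(x,\partial Q)^\alpha\,\mathrm dx\ge c\,l^{-d-\alpha}.$$
This happens with probability at least $1/4$, so $V_n(U)\ge c\,n^{-1/(2d)-1/(2\alpha)}$.

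*Upper bounds.* We equalize masses one dyadic scale at a time, following Ajtai et al. (1984). Let $\nu$ be a second order $n$-sample of $U$. It is almost surely supported in the cube. Let $\mathcal D_j$ be the dyadic partition into cubes of side $2^{-j}$, and let $\nu^j$ spread the mass $\nu(Q)$ uniformly over each $Q\in\mathcal D_j$. Then $\nu^0=U$ and $W_\alpha(\nu,\nu^j)\le C2^{-j}$. Put
$$\chi_j^2=\sum_{Q\in\mathcal D_j}\frac{(\nu(Q)-U(Q))^2}{U(Q)},\qquad\text{so that}\quad\mathbb E\chi_j^2\le\frac{2^{jd}}n.$$
For $Q\in\mathcal D_{j-1}$, let $b_Q$ be the maximum of $|\nu(Q')/U(Q')-1|$ over its children $Q'$. Then
$$\nu(Q)\le(1+b_Q)U(Q),\qquad\sum_QU(Q)b_Q^2\le2^d\chi_j^2,\qquad b_Q\le2^{jd/2}\chi_j.$$

The restrictions of $\nu^{j-1}$ and $\nu^j$ to $Q$ can be coupled with displacement at most $C2^{-j}(1\wedge b_Q)$. This is immediate if $b_Q>1/2$. Otherwise, use the Knothe–Rosenblatt map. In each coordinate, it monotonically sends the uniform law on an interval to a law that is uniform on each half, with masses $1/2+O(b_Q)$.

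For $\alpha\ge2$ we have $(1+b)(1\wedge b)^\alpha\le2b^2(1\wedge b)^{\alpha-2}$. It follows that
$$W_\alpha(\nu^j,\nu^{j-1})^\alpha\le C2^{-j\alpha}\chi_j^2\,\big(1\wedge2^{jd/2}\chi_j\big)^{\alpha-2}.$$
Taking $\alpha$-th roots and expectations gives
$$\mathbb E\,W_\alpha(\nu^j,\nu^{j-1})\le C\min\big\{2^{j(d/\alpha-1)}n^{-1/\alpha},\ 2^{j(d-1-d/\alpha)}n^{-1/2}\big\}.$$

If $\alpha<d$, sum the first bound up to the level where $2^{jd}\asymp n$. This gives $V_n(U)\le Cn^{-1/d}$. If $\alpha>d\ge2$, the first bound decreases geometrically in $j$ and the second increases geometrically. They cross when $2^{jd}=\sqrt n$, so the sum over all $j$ is at most $Cn^{-1/(2d)-1/(2\alpha)}$. ∎

**Proof of Corollary 7.** The upper bound is Theorem 4. For $\alpha\le2$, the lower bound follows from $M_n\ge e_n$. For $\alpha>2$, let $U$ be uniform on the square. The theorem of Ajtai et al. (1984), see also Ledoux (2017), states that $e_n(U)\le C\sqrt{\log(2n)/n}$ for every finite $\alpha$. Theorem 6 gives $V_n(U)\ge cn^{-1/4-1/(2\alpha)}$. Both quantities are unchanged when the square is embedded isometrically in $\mathbb R^d$, and Theorem 3 completes the proof. ∎

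### 6.3 Proof related to Section 4

**Proof of Corollary 8.** In case i), $\operatorname{Var}\nu(f)=\operatorname{Var}_\mu(f)/T$. In case ii),
$$\operatorname{Var}\nu(f)\le\frac{\operatorname{Var}_\mu(f)}T\Big(1+2\sum_{t\ge1}(1-\lambda)^t\Big)\le\frac{2\operatorname{Var}_\mu(f)}{\lambda T}.$$
In both cases $\nu$ is a second order $n$-sample of $\mu$, and Theorems 3 and 4 apply. ∎
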